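# Covering One Convention Among Many: Rank-Ordered Exploration for Model-Based Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized model of a tabular Dec-POMDP can be learned from a number of episodes linear in the number of joint actions. Zhang, Lu, Garg and Foerster suggested that less should often suffice, because a cooperative task has many good conventions and the model needs to cover only one. We make this quantitative.

Let $m^*$ be the number of joint actions that the best non-adaptive designer needs to cover a good convention, when it knows everything about the environment except the names of the actions. We prove that one rule, which knows nothing about the environment, nearly matches every such designer. Each agent ranks its own actions at random, and the team tries the joint actions whose product of ranks is small. For $N$ agents and conventions that use at most $k$ individual actions, the rule needs $m^*(k\ln(em^*))^{O(N)}$ joint actions, however large the action sets are. For finite-horizon tabular problems with state access during training, it yields a learner whose sample complexity has this quantity in place of the number of joint actions.

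We prove matching worst-case lower bounds against adaptive learners, up to polylogarithmic factors for fixed $N$ and $k$. If the task is disclosed after exploration, they hold for every family of conventions with at least two joint actions each. If rewards are observed, they hold for disjoint families of equal-size conventions and for a random family of each shape. The guarantees concern samples, and the final planning step remains intractable.

## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private information. Planning in them is NEXP-complete [2]. Learning is far cheaper than this suggests when the central state is available during training. Zhang et al. [1] learn one centralized model and optimize decentralized policies inside it. Ignoring horizon factors, their tabular bound is

$$\widetilde O\!\left(\frac{|S|^2\,|\mathbf A|}{\varepsilon^3}\right),\qquad |\mathbf A|=\prod_{i=1}^N|A_i|, \tag{1}$$

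where $S$ is the state set and $A_i$ is the action set of agent $i$. The factor $|\mathbf A|$ is large even for two agents if they have rich message alphabets or finely discretized controls.

The same authors give a second argument for models, which (1) does not reflect. A team usually has many optimal ways to coordinate, each touches little of the environment, and a model of any one of them is enough. Their method also keeps a separate exploration policy for each agent, and they leave the choice of a better exploration policy open. This raises two questions. How much does an abundance of conventions save? Can per-agent exploration obtain the saving without knowing what the conventions look like?

There are two obstacles. 1) Pieces of different conventions need not fit together. Every joint action can belong to an optimal convention while almost $|\mathbf A|$ episodes are still necessary. 2) The right part of $\mathbf A$ to explore appears to depend on the environment. Uniformly random joint actions can be arbitrarily wasteful, and subsampling each agent's actions can square the cost. Section 6 gives these examples. We show that the second obstacle can be removed.

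**Summary of contributions.**

1. We define the *covering cost* $m^*$ of a family of conventions. We prove that a single design, built from one random ranking per agent, attains it for every family, up to a factor $(k\ln(em^*))^{O(N)}$. Here $k$ bounds the number of individual actions in a convention (Theorem 5.1). It follows that independent Zipf-distributed actions compete with every correlated non-adaptive scheme that does not know the action names.
2. We give a model-based algorithm, CROSS, that replaces $|\mathbf A|$ in (1) by $m^*$ times this factor (Theorem 5.3).
3. We prove that adaptive learners need about $m^*$ episodes in the three worst-case settings described in the abstract (Theorem 5.4).
4. On each individual instance with observed rewards, CROSS is within the $N$-th power of any learner that does not know the action names and returns a policy with at most $k$ actions, up to the factors in Theorem 5.3. No single algorithm achieves a smaller power (Theorem 5.5).

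## 2 Related Work

**Model-based RL with state access.** The analysis in [1] adapts R-MAX [3]. Later work gives polynomial guarantees for partially observable problems with hindsight or privileged states [6, 7], and quasi-polynomial ones under information sharing [8]. The tabular guarantees we know for team-optimal policies are all at least linear in $|\mathbf A|$. V-learning [9] avoids this factor, but it computes correlated and coarse correlated equilibria of fully observed games. Our model-learning loop is a standard combination of explicit exploration [3, 4] and reward-free exploration [5]. What is new is the set of joint actions on which it runs.

**Many good actions.** A bandit with many good arms can be solved by subsampling arms [10, 11]. In our terms, this is the case where a convention is a single joint action. Work on zero-shot coordination [12] studies multiple conventions as an obstacle to cross-play.

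**Canonical query designs.** Goldreich and Trevisan [13] replace any graph tester by one that reads a random induced subgraph, at quadratic cost. The quadratic gap between adaptive and non-adaptive testers is essentially tight [14]. Theorem 5.5 uses the argument of [13]. Fischer, Lachish and Vasudev [15] replace constant-query testers by uniform sampling, at a cost that is a power of the input size. Theorem 5.1 is a canonical form for non-adaptive search with *near-linear* cost when witnesses are small. For single joint actions, our design is a version of Levin's work investment strategy (see [16]). We know of no earlier result for general families.

**Techniques.** Friedgut and Kahn [17] used entropy to show that blow-ups asymptotically maximize the number of copies of a hypergraph; see also [18]. We need to hit an arbitrary unknown family of copies, which counting does not ensure. Lemma A.2 is guided by their method and by Frank's theorem that a modular function separates a supermodular function from a submodular one above it [19]. Our second-moment step uses an energy-minimizing measure, as in [20], and is related to spread measures [21]. The sum constraints in our lower bounds follow an idea used by Belovs and Rosmanis [22] for certificate structures.

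## 3 Background

### 3.1 Dec-POMDPs

A Dec-POMDP $D$ has $N\ge2$ agents, a finite state set $S$ with a fixed initial state, a horizon $H$, and disjoint finite action sets $A_1,\dots,A_N$. When the team plays $\mathbf a\in\mathbf A=\prod_iA_i$ in state $s$, the environment draws an *outcome* $(s',\mathbf o,r)$ from $P(\cdot\mid s,\mathbf a)$. The outcome consists of the next state, the joint observation and a reward.

Each $P(\cdot\mid s,\mathbf a)$ has support size at most $B$. If observations and rewards are deterministic given $(s,\mathbf a,s')$, then $B\le|S|$, whatever the number of observations.

A joint policy $\pi$ deterministically maps each agent's own action-observation history to an action. The return $R\in[0,1]$ is a function of the trajectory, and $J(\pi)=\mathbb E^\pi[R]$.

### 3.2 Centralized Training

During training, the learner sees all outcomes as they occur and chooses the joint actions. Afterwards it returns a decentralized joint policy. We consider two settings.

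- **Observed rewards.** The return is $R=\sum_tr_t$.
- **Deferred task.** The return is an arbitrary function of the trajectory. It is fixed in advance and disclosed after the last episode.

Our algorithm works in both.

### 3.3 Conventions

We identify a joint action with the set of its $N$ components. The *vocabulary* $V(F)$ of $F\subseteq\mathbf A$ is the set of individual actions that occur in $F$. Define

$$J_F(\pi)=\mathbb E^\pi\big[R\cdot\mathbf 1\{\mathbf a_1,\dots,\mathbf a_H\in F\}\big].$$

**Definition 3.1 (Convention).** A nonempty set $F\subseteq\mathbf A$ is a *$(v,k)$-convention* if $|V(F)|\le k$ and $J_F(\pi)\ge v$ for some joint policy $\pi$. The family of these sets is $\mathcal F_{v,k}$.

The policy may depend on the whole history and may occasionally leave $F$. For example, deterministic finite-state controllers with $k$ nodes in total and value $v$ give a $(v,k)$-convention.

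A *menu* is a set $W\subseteq\mathbf A$ of joint actions to explore. It *covers* a family $\mathcal F$ if it contains some $F\in\mathcal F$. A *relabeling* $\sigma$ permutes each $A_i$. In the environment $\sigma D$, the joint action $\sigma\mathbf a$ has the effect that $\mathbf a$ has in $D$.

**Definition 3.2 (Covering cost).** Let $\mathcal F$ be a nonempty family of nonempty subsets of $\mathbf A$, and let $\sigma$ be a uniformly random relabeling. Put

$$p(W)=\Pr[\sigma W\text{ covers }\mathcal F],\qquad m^*(\mathcal F)=\min_{W:\,p(W)>0}\frac{|W|}{p(W)}.$$

Always $m^*\le|\mathbf A|$. Since $\sigma^{-1}$ is also uniform, every random menu $W$ that is independent of $\sigma$ satisfies

$$\Pr[W\text{ covers }\sigma\mathcal F]\le \mathbb E|W|/m^*. \tag{2}$$

Conversely, the union of $\lceil1/p(W)\rceil$ independent relabelings of a minimizing $W$ has at most $2m^*$ elements. It covers $\mathcal F$ with probability at least $1-1/e$. Thus $m^*$ is, up to constants, the cost for a non-adaptive designer who knows $\mathcal F$ up to names.

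## 4 Methods

CROSS stands for a **C**entralized model with **R**ank-**O**rdered **S**ub**S**ampling. It selects a menu and then learns a model on that menu.

### 4.1 Exploration with One Ranking per Agent

Each agent independently draws a uniformly random bijection $\mathrm{rk}_i:A_i\to\{1,\dots,|A_i|\}$. For a budget $M\ge1$, the *cross* is

$$X_M=\Big\{\mathbf a\in\mathbf A:\ \prod_{i=1}^N\mathrm{rk}_i(a_i)\le M\Big\}.$$

This index set is called a hyperbolic cross in approximation theory. It pairs a few actions of one agent with many actions of another, in all proportions at once. Summing over the first $N-1$ ranks gives

$$|X_M|\le M(1+\ln M)^{N-1}. \tag{3}$$

### 4.2 A Centralized Model on the Cross

The learner stores the first $n$ outcomes of each pair in $S\times W$. A pair with $n$ outcomes is *known*, and $\hat P$ is its empirical outcome distribution. A trajectory *stops* when it first plays a pair that is not known.

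**Algorithm 1: CROSS$(M,\varepsilon,\delta)$**

1. Let $W$ be the union of $\lceil\log_4(3/\delta)\rceil$ independent crosses $X_M$.
2. Set $\eta=\varepsilon/5$, $\ n=\big\lceil H^2\eta^{-2}\big(B+2\ln(3|S||W|/\delta)\big)\big\rceil$ and $T=\lceil8n|S||W|/\eta\rceil$.
3. Repeat at most $T$ times:
   - Find the centralized policy with actions in $W$ that maximizes the probability of stopping under $\hat P$.
   - If this probability is at most $2\eta$, leave the loop.
   - Otherwise run the policy for one episode and update $\hat P$.
4. Return a decentralized $\hat\pi$ that maximizes $\hat J(\pi)=\mathbb E^\pi_{\hat P}[R\cdot\mathbf 1\{\text{no stop}\}]$.

Step 3 needs only dynamic programming in an MDP. Step 4 is the only Dec-POMDP planning problem. The algorithm is not given $v$, $k$ or $m^*$.

## 5 Sample Complexity in Tabular Dec-POMDPs

All proofs are in the appendix. The main result makes no assumption on how conventions overlap or how they are distributed.

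**Theorem 5.1 (The cross is universal).** *Let $\mathcal F$ be any nonempty family of nonempty subsets of $\mathbf A$ whose vocabularies have size at most $k$. If*

$$M\ge(7k)^{5N}\,m^*(\mathcal F),$$

*then $X_M$ covers $\mathcal F$ with probability at least $3/4$.*

For fixed $N$ and $k$, the cross therefore needs $O(m^*\ln^{N-1}(em^*))$ joint actions.

The proof compares two kinds of information. Finding a rare tuple of actions requires many candidate positions in a menu, while a menu of size $m$ offers only $m$ positions for any one joint action. Rarity behaves supermodularly, and the information in a position behaves submodularly. A separation argument then assigns a search depth to each individual action, so that the depths within each joint action multiply to about $m$. The cross contains all such depth assignments.

**Corollary 5.2 (Independent Zipf exploration).** *Let $\mathcal F$ and $M$ be as in Theorem 5.1. Suppose that each agent fixes a random ranking and then samples actions independently, with probability proportional to $1/\mathrm{rk}_i(a)$. With probability at least $1/2$, the first $\lceil M\ln(4k^N)\prod_i(1+\ln|A_i|)\rceil$ joint actions cover $\mathcal F$.*

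By (2), no correlated non-adaptive scheme that is ignorant of the action names achieves this with fewer than $m^*/2$ joint actions.

**Theorem 5.3 (Sample complexity).** *Let $D$ be as in Section 3, with observed rewards or a deferred task, and let $\varepsilon,\delta\in(0,1)$. CROSS uses*

$$O\!\left(\frac{H^2|S||W|}{\varepsilon^3}\Big(B+\ln\frac{|S||W|}{\delta}\Big)\right)$$

*episodes, where $|W|\le\min\{|\mathbf A|,\ M(1+\ln M)^{N-1}\lceil\log_4(3/\delta)\rceil\}$. If $\mathcal F_{v,k}\neq\emptyset$ and $M\ge(7k)^{5N}m^*(\mathcal F_{v,k})$, then $J(\hat\pi)\ge v-\varepsilon$ with probability at least $1-\delta$.*

At the smallest admissible $M$, the bound is

$$m^*\,(k\ln(em^*))^{O(N)}\cdot\widetilde O\big(H^2|S|B/\varepsilon^3\big).$$

We next consider learners that adapt their exploration to what they see. A learner *solves* a class of problems in $T$ episodes if, on every member, it uses at most $T$ episodes and returns a $1/5$-optimal policy with probability at least $3/4$.

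For the last part of the next theorem, a *shape* consists of disjoint sets of roles $\Gamma_1,\dots,\Gamma_N$ and distinct sets $E_1,\dots,E_h$. Each $E_t$ contains one role of each agent, and each role lies in some $E_t$. An *assignment* $\phi$ maps each $\Gamma_i$ into $A_i$ and prescribes the action sequence $\phi(E_1),\dots,\phi(E_h)$. The *fractional edge cover number* $\rho$ is the least total weight of nonnegative weights on the $E_t$ that give every role weight at least one.

**Theorem 5.4 (Adaptive lower bounds).** *In (a) and (b), let $\mathcal F$ be as in Theorem 5.1.*

*(a) Suppose $2\le|F|\le h$ for all $F\in\mathcal F$. There is a class of deferred-task problems with two states and horizon $h+1$ with the following properties. In each member, the $(1,k)$-conventions are exactly the sets of vocabulary size at most $k$ that cover some fixed relabeling of $\mathcal F$. Solving the class requires $T\ge m^*(\mathcal F)/(2h+2)$.*

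*(b) Suppose the members of $\mathcal F$ are pairwise disjoint and have size $h$. There is a class with observed rewards, horizon $h$ and $O(h^2\log|\mathbf A|)$ states, whose conventions are as in (a). Solving it requires $T+1\ge m^*(\mathcal F)/(2h)$.*

*(c) Fix a shape with $k$ roles. Let $\alpha=2^{-b}$ for an integer $b\geq 1$, and suppose $|A_i|\ge(100/\alpha)^{1/\rho}$ for all $i$. There is a class with observed rewards, horizon $h$ and $O(h^2\log|\mathbf A|)$ states with the following properties. In each member, the optimal action sequences are those of a $\Theta(\alpha)$ fraction of the assignments, and $m^*(\mathcal F_{1,k})\le200h2^N\alpha^{-1/\rho}$. Solving the class requires $T+1\ge\frac12\alpha^{-1/\rho}$.*

In (a) and (b), every member has $m^*(\mathcal F_{1,k})=m^*(\mathcal F)$. We may always take $h\le k^N$. So for fixed $N$ and $k$, Theorem 5.3 matches all three bounds up to factors polylogarithmic in $|\mathbf A|$.

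Part (c) measures how far a model generalizes across policies. Trying random assignments one at a time costs about $1/\alpha$ episodes. The optimal cost is the $\rho$-th root of this.

A particular environment can contain hints that a learner designed for it would follow. The next result bounds what such hints can save.

**Theorem 5.5 (Comparison on every instance).** *Let $D$ have observed rewards. Suppose that a learner, possibly designed for $D$, is run on $\sigma D$ for a uniformly random $\sigma$ and uses at most $T$ episodes. Suppose that with probability at least $1/2$ it returns a policy of value at least $v$ whose range has at most $k$ individual actions. Then*

$$m^*(\mathcal F_{v,k})\le2(TH+k)^N.$$

*For fixed $N$, no single algorithm matches all such learners with a power of $T$ smaller than $N$.*

## 6 Examples

### 6.1 Environments

**Replaceable actions.** Let $F$ be a convention. Suppose that each $u\in V(F)$ has a set of substitutes forming at least a $1/n_u$ fraction of its agent's actions, and that every simultaneous substitution gives another convention. The first $\lceil n_u\ln2k\rceil$ actions of a random order miss the substitutes of $u$ with probability at most $1/(2k)$. Taking one box for each element of $F$ gives

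$$m^*\le2\sum_{\mathbf a\in F}\prod_{u\in\mathbf a}\lceil n_u\ln2k\rceil.$$

This includes cheap talk of the kind in the reference game of [1]. Let an action be one of $q$ physical moves together with a message. The message is delivered unchanged and affects neither states nor rewards. If $d$ messages per agent suffice, split each alphabet into $d$ nearly equal classes and let receivers attend only to the class. Then $n_u\le2dq$. The cost of CROSS is independent of the alphabet size, although it is not told which part of an action is a message.

**Abundant but incompatible conventions.** Identify each $A_i$ with $\mathbb Z_A$, and let $h$ divide $A$. Cut each diagonal $\{\mathbf a+t(1,\dots,1):t\in\mathbb Z_A\}$ into blocks of size $h$, and let $\mathcal F$ consist of the blocks. A union bound and (4) below give

$$p(W)\le A^N|W|^h(e/A)^{Nh}.$$

Since $p\le p^{1/h}$, it follows that $m^*\ge e^{-N}|\mathbf A|^{1-1/h}$. By Theorem 5.4(b), about this many episodes can be necessary even though every joint action belongs to an optimal convention.

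### 6.2 Ablation Studies

**Uniform exploration.** Take two agents with $A$ actions each. Suppose that every convention contains a $d\times d$ box, as when the agents must simultaneously announce independent types from $\{1,\dots,d\}$ without error. Then $T$ uniform joint actions cover a convention with probability at most $A^{2d}(T/A^2)^{d^2}$. Success with probability $1/2$ needs $T\ge\frac12A^{2-2/d}$, even when $m^*$ is bounded independently of $A$.

**Subsampling each agent.** Take two agents and call a $1/n$ fraction of each action set special. Let a convention consist of any joint action in which agent 1 plays a special action, together with any in which agent 2 does. One row and one column of length $n$ give $m^*\le6n$. A random box that succeeds with probability $1/2$ needs both sides to be at least $n/2$, so it has at least $n^2/4$ elements.

**The dependence on $N$.** A factor $(k/N)^{\Omega(N)}$ is unavoidable for universal menus when $N\ge3$. Fix $d$ actions for each agent. For a list $G$ of $2d$ joint actions over them, let $\mathcal F_G$ consist of all relabelings of its set of entries. Then $k=Nd$ and $m^*\le2d$.

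There are $d^{2dN}$ such lists. A menu of size $m$ contains $m^{2d}$ lists, and each is a relabeling of at most $d^{dN}$ lists $G$. A random menu of size at most $m$ that covers each $\mathcal F_G$ with probability $1/2$ therefore has $m\ge\frac12d^{N/2}$.

## 7 Conclusion and Future Work

The covering cost measures how much a model-based learner gains from having many conventions. Independent random rankings attain it for all families at once, up to a factor $(k\ln(em^*))^{O(N)}$.

The results have three limitations. First, this factor makes them most useful for small teams with large action sets and compact conventions. Second, with observed rewards we prove tightness only for the families in Theorem 5.4(b) and (c). On individual instances, adaptivity can improve on $m^*$, within the limit set by Theorem 5.5. Third, the final planning step is NEXP-hard in general, and we have not optimized the powers of $H$ and $1/\varepsilon$.

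It remains open to determine the worst-case adaptive cost with observed rewards for every family that arises from an environment with few states.

## A Theoretical Results

### A.1 Notation

Let $V=\bigcup_iA_i$ and $[n]=\{1,\dots,n\}$. For $u\in A_i$, write $A(u)=|A_i|$. For a function $x$ on individual actions, write $x(U)=\sum_{u\in U}x_u$. Conventions are nonempty, so $N\le k$.

We use the bound

$$n(n-1)\cdots(n-t+1)\ge(n!)^{t/n}\ge(n/e)^t\qquad(0\le t\le n). \tag{4}$$

### A.2 Basic Lemmas

**Lemma A.1.** *Let $Y=(Y_1,\dots,Y_k)$ take values in a finite product set. Let $q_j$ be $\Pr[Y_j=y_j\mid Y_{<j}=y_{<j}]$ evaluated at $y=Y$. For every $C\subseteq[k]$ and every function $\zeta\ge0$,*

$$\mathbb E\Big[\zeta(Y_C)\prod_{j\in C}q_j^{-1}\Big]\le\sum_{y_C}\zeta(y_C).$$

*Proof.* Define the conditional laws arbitrarily after prefixes of probability zero. The left side is at most $\sum_y\zeta(y_C)\prod_{j\notin C}\Pr[y_j\mid y_{<j}]$. Fix $y_C$ and sum out the other coordinates from last to first. Each sum equals one. ∎

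The next lemma turns an arbitrary menu into search depths $e^{x_u}$ for individual actions.

**Lemma A.2 (Depth assignment).** *Let $\mathcal F$ be as in Theorem 5.1. Let $V'$ be any random subset of $V$ with $|V'|\le k$, and put*

$$\psi(U)=\Pr[U\subseteq V']\prod_{u\in U}A(u).$$

*There are $F\in\mathcal F$ and $x:V(F)\to[0,\infty)$ such that*

$$\psi(U)\le e^{x(U)}\ \text{ for all }U\subseteq V(F),\qquad e^{x(\mathbf a)}\le16k(8ek^3)^Nm^*\ \text{ for all }\mathbf a\in F.$$

*Proof.* **Step 1: a linear program for each convention.** For $F\in\mathcal F$, let $\ell(F)$ be the minimum of $\max_{\mathbf a\in F}x(\mathbf a)$ over $x\ge0$, subject to $x(U)\ge\ln\psi(U)$ for all nonempty $U\subseteq V(F)$ with $\psi(U)>0$. We must find an $F$ with $\ell(F)\le\ln(16k(8ek^3)^Nm^*)$.

The program is feasible and bounded. By duality there are weights $\beta_U\ge0$ on these sets $U$ and a probability vector $w$ on $F$ such that

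$$\ell(F)=\sum_U\beta_U\ln\psi(U),\qquad \sum_{U\ni u}\beta_U\le d(u):=\sum_{\mathbf a\in F:\,u\in\mathbf a}w_{\mathbf a}\quad\text{for all }u\in V(F). \tag{5}$$

For each $F$, fix such a solution and an ordering of $V(F)$ by nonincreasing $d$.

**Step 2: a random convention.** Let $W$ attain $m^*$ and put $p=p(W)$. Draw $\sigma$ uniformly, conditioned on $\sigma W$ covering $\mathcal F$, and call this law $Q$. Select $F\in\mathcal F$ with $F\subseteq\sigma W$ by a fixed rule.

Let $Z_1,\dots,Z_K$ list $V(F)$ in the order from Step 1, and let $I_j=\sigma^{-1}Z_j$. For $K<j\le k$, put $Z_j=I_j=\bot$. For $j\le K$, define

$$f_j=\ln\big(A(Z_j)\,Q(Z_j\mid Z_{<j})\big),\qquad g_j=-\ln Q(I_j\mid I_{<j}),$$

where the probabilities are evaluated at the realized values. Thus $f_j$ measures the rarity of an action, and $g_j$ measures the information in its position in the menu. Put $c=\ln(8k^2)$.

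**Step 3: four events.** We bound the $Q$-probability that each of the following fails.

*(E1) For every nonempty $C\subseteq[K]$, we have $\psi(\{Z_j:j\in C\})\le\exp\sum_{j\in C}(f_j+c)$.*

Fix $C\subseteq[k]$. Apply Lemma A.1 to $Z$ with $\zeta(z_C)=\Pr[\{z_j:j\in C\}\subseteq V']$, which is zero if some entry is $\bot$. This gives

$$\mathbb E_Q\Big[\mathbf 1\{C\subseteq[K]\}\,\psi(\{Z_j:j\in C\})\,e^{-\sum_{j\in C}f_j}\Big]\le\mathbb E|V'|^{|C|}\le k^{|C|}.$$

By Markov's inequality, the bound for $C$ fails with probability at most $(8k)^{-|C|}$. Summing over nonempty $C$ gives at most $e^{1/8}-1<0.14$.

*(E2) For every $j\le K$, we have $f_j+c\ge0$.*

Apply Lemma A.1 with $C=\{j\}$, $\zeta(u)=1/A(u)$ and $\zeta(\bot)=0$. It gives $\mathbb E_Q[\mathbf 1\{j\le K\}e^{-f_j}]\le N$. The failure probability is at most $kN/(8k^2)\le1/8$.

*(E3) For every $\mathbf a\in F$, we have $\sum_{j:Z_j\in\mathbf a}g_j\le\ln(4k^N|W|)$.*

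For $|C|=N$, apply Lemma A.1 to $I$, with $\zeta$ the indicator that the entries form a joint action of $W$. The right side is $N!\,|W|$. Summing over $C$ gives

$$\mathbb E_Q\Big[\sum_{C:\,\{I_j:j\in C\}\in W}e^{\sum_{j\in C}g_j}\Big]\le k^N|W|.$$

Every $\mathbf a\in F$ contributes a term, because $\sigma^{-1}\mathbf a\in W$. The failure probability is at most $1/4$.

*(E4) For every $t\le K$, we have $\sum_{j\le t}(f_j-g_j-1)\le\ln(4k/p)$.*

The actions $Z_1,\dots,Z_t$ are distinct, so the pair $(Z_{\le t},I_{\le t})$ specifies $t$ values of $\sigma$. By (4),

$$Q(Z_{\le t},I_{\le t})\le\frac1p\prod_{j\le t}\frac e{A(Z_j)}.$$

Therefore

$$\exp\sum_{j\le t}(f_j-g_j-1)=Q(Z_{\le t})\,Q(I_{\le t})\prod_{j\le t}\frac{A(Z_j)}e\le\frac1p\cdot\frac{Q(Z_{\le t})\,Q(I_{\le t})}{Q(Z_{\le t},I_{\le t})}.$$

For each fixed $t\le k$, the last ratio has expectation at most one. Markov's inequality and a union bound over $t$ give failure probability at most $1/4$.

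**Step 4: conclusion.** The four failure probabilities sum to less than one. Fix a realization in which all four events hold. Write $d_j=d(Z_j)$ and $d_{K+1}=0$. Then $1\ge d_1\ge\dots\ge d_K\ge0$ and $\sum_jd_j=N$.

By (5), (E1) and (E2),

$$\ell(F)\le\sum_j\Big(\sum_{U\ni Z_j}\beta_U\Big)(f_j+c)\le\sum_jd_j(f_j+c).$$

By summation by parts and (E4),

$$\sum_jd_j(f_j-g_j-1)=\sum_{t\le K}(d_t-d_{t+1})\sum_{j\le t}(f_j-g_j-1)\le\ln(4k/p).$$

By (E3),

$$\sum_jd_jg_j=\sum_{\mathbf a\in F}w_{\mathbf a}\sum_{j:Z_j\in\mathbf a}g_j\le\ln(4k^N|W|).$$

Together these give

$$\ell(F)\le N(c+1)+\ln(4k/p)+\ln(4k^N|W|)=\ln\big(16k(8ek^3)^Nm^*\big).\qquad∎$$

### A.3 Universality of the Cross

*Proof of Theorem 5.1.* Let $\Omega$ be the finite set of pairs $\omega=(F,n)$ such that $F\in\mathcal F$, the numbers $n_u\ge12k$ for $u\in V(F)$ are integers, and

$$\prod_{u\in\mathbf a}(2n_u)\le M\qquad\text{for all }\mathbf a\in F.$$

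Take any pair $(F,x)$ supplied by Lemma A.2, and put $n_u=\lceil12ke^{x_u}\rceil\le13ke^{x_u}$. Then

$$\prod_{u\in\mathbf a}(2n_u)\le16k(208e\,k^4)^Nm^*\le(7k)^{5N}m^*\le M. \tag{6}$$

So $(F,n)\in\Omega$. In particular, $\Omega$ is nonempty.

Generate the rankings by sorting independent uniform variables $\xi_u\in[0,1]$ in increasing order. For $\omega=(F,n)$, put $\theta_u=\min\{1,n_u/A(u)\}$ and

$$\Phi_\omega=\prod_{u\in V(F)}\frac{\mathbf 1\{\xi_u\le\theta_u\}}{\theta_u}.$$

Then $\mathbb E\Phi_\omega=1$. Choose a probability vector $\mu$ on $\Omega$ that minimizes $\mathbb E\Phi^2$, where $\Phi=\sum_\omega\mu_\omega\Phi_\omega$. Moving $\mu$ toward a point mass cannot decrease this quantity, so

$$\mathbb E\Phi^2\le\mathbb E[\Phi\,\Phi_\omega]\qquad\text{for every }\omega\in\Omega. \tag{7}$$

For $\omega=(F,n)$ and $\omega'=(F',n')$, independence gives

$$\mathbb E[\Phi_\omega\Phi_{\omega'}]=\prod_{u\in V(F)\cap V(F')}\frac1{\max\{\theta_u,\theta'_u\}}\le\prod_{u\in V(F)\cap V(F')}\Big(1+\frac{A(u)}{n_u}\Big).$$

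Apply Lemma A.2 to $V'=V(F')$ with $\omega'\sim\mu$, and let $\omega=(F,n)$ be the resulting pair from (6). Expand the last product and average over $\omega'$. By (7),

$$\mathbb E\Phi^2\le\sum_{U\subseteq V(F)}\frac{\psi(U)}{\prod_{u\in U}n_u}\le\sum_{U\subseteq V(F)}(12k)^{-|U|}\le e^{1/12}.$$

The Cauchy–Schwarz inequality now gives $\Pr[\Phi>0]\ge e^{-1/12}>0.9$.

It remains to pass from the variables $\xi_u$ to ranks. By the Chernoff bound, the probability that more than $2n$ actions $u\in A_i$ satisfy $\xi_u\le n/|A_i|$ is at most $e^{-n/3}$. The sum over all agents and all integers $n\ge12k$ is at most $4ke^{-4k}<0.1$.

With probability at least $3/4$, none of these events occurs and $\Phi>0$. Then some $(F,n)\in\Omega$ has $\xi_u\le\theta_u$ for all $u\in V(F)$. Each such $u$ has rank at most $2n_u$, so $F\subseteq X_M$. ∎

*Proof of Corollary 5.2.* With probability at least $3/4$, some $F\in\mathcal F$ lies in $X_M$. This set has at most $k^N$ elements. Each is drawn with probability at least $1/\big(M\prod_i(1+\ln|A_i|)\big)$ per round, so it is missed with probability at most $1/(4k^N)$. The overall success probability is at least $(3/4)^2>1/2$. ∎

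### A.4 Sample Complexity Analysis

*Proof of Theorem 5.3.* The episode bound follows from the definition of $T$ and from (3). For correctness, we exclude three events, each of probability at most $\delta/3$.

**Coverage.** By Theorem 5.1, the menu $W$ fails to cover $\mathcal F_{v,k}$ with probability at most $\delta/3$.

**Accuracy.** Condition on $W$, and draw the first $n$ outcomes of every pair in advance. The total variation error of an empirical distribution has expectation at most $\frac12\sqrt{B/n}\le\eta/(2H)$. By McDiarmid's inequality, it exceeds $\eta/H$ with probability at most

$$e^{-n\eta^2/(2H^2)}\le\frac{\delta}{3|S||W|}.$$

So with probability at least $1-\delta/3$, every known pair has error at most $\eta/H$ throughout the run. Call a model with this property *accurate*.

In an accurate model, couple the outcomes step by step. For every policy, centralized or not, the trajectories up to the stop under $P$ and $\hat P$ are then within total variation distance $\eta$.

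**Termination.** An episode that starts with an accurate model plays an unknown pair with probability at least $2\eta-\eta=\eta$. It then stores a new outcome.

Mark an iteration if it stores a new outcome, if its initial model is inaccurate, or if the loop ends at or before it. Each iteration is marked with conditional probability at least $\eta$. The number of marks therefore dominates a binomial variable with mean $T\eta\ge8n|S||W|$.

If all $T$ episodes are run with accurate models, there are at most $n|S||W|$ marks. By the Chernoff bound, this has probability at most $e^{-n|S||W|}\le\delta/3$.

**Value.** Outside these three events, the loop ends through its test with an accurate model. Every centralized policy with actions in $W$ then stops with true probability at most $3\eta$.

By coverage, some decentralized $\pi$ has $J_W(\pi)\ge v$. The probability that $\pi$ stops at a pair in $S\times W$ is at most $3\eta$. To see this, replace its joint actions outside $W$ by arbitrary ones inside $W$, which cannot decrease that probability. Hence

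$$\mathbb E_P^\pi[R\cdot\mathbf 1\{\text{no stop}\}]\ge v-3\eta,$$

and so $\hat J(\pi)\ge v-4\eta$. Since $R\ge0$,

$$J(\hat\pi)\ge\hat J(\hat\pi)-\eta\ge\hat J(\pi)-\eta\ge v-\varepsilon.\qquad∎$$

### A.5 Lower Bounds

In the constructions for Theorem 5.4, the agents' observations are constant. A joint policy is therefore a sequence of joint actions. The learner still sees the states.

*Proof of Theorem 5.4(a).* Draw a uniform relabeling $\sigma$ and independent uniform bits $z(\mathbf a)$. The state starts at $0$ and evolves by $s_{t+1}=s_t\oplus z(\mathbf a_t)$. No reward signal is emitted.

Enumerate each $F\in\sigma\mathcal F$ lexicographically as $\mathbf f_1,\dots,\mathbf f_\ell$. The return is one if, for some such $F$, the team plays $\mathbf f_1,\dots,\mathbf f_\ell$ and then plays $\mathbf f_{1+s_{\ell+1}}$ in all remaining steps. Otherwise the return is zero. The conventions are then as stated.

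Let $W$ be the set of joint actions played in training. It is independent of $\sigma$ and has at most $T(h+1)$ elements. By (2), it covers $\sigma\mathcal F$ with probability at most $T(h+1)/m^*$.

An output sequence determines its set $F$ of joint actions, and its last action is a guess of $\bigoplus_{\mathbf a\in F}z(\mathbf a)$. Given the training data and $\sigma$, the bits outside $W$ are uniform. If $F\not\subseteq W$, the guess is right with probability $1/2$. The success probability is therefore at most

$$\frac12+\frac{T(h+1)}{2m^*}.$$

This must be at least $3/4$. ∎

**A parity environment.** Parts (b) and (c) share a construction. Let $L=\lceil8\ln(10|\mathbf A|^h)\rceil$, and take labels $\lambda(t,\mathbf a)\in\mathbb F_2^L$ for $t\in[h]$ and $\mathbf a\in\mathbf A$.

In its first step, the environment draws $j\in[L]$ uniformly. After step $t$, the state stores $t$, $j$ and the $j$-th coordinate of $\sum_{t'\le t}\lambda(t',\mathbf a_{t'})$. The only reward is paid at step $h$, and it is one if this coordinate is zero. There are $2hL+1$ states.

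The value of an action sequence is the fraction of zero coordinates in its label sum. A uniformly random sum has value above $3/4$ with probability at most $e^{-L/8}$, by Hoeffding's inequality. In both constructions below, certain designated sequences have sum zero and every other sequence has a uniform sum. By a union bound, with probability at least $0.9$ all the other sequences have value at most $3/4$. Call such an instance *sound*.

*Proof of Theorem 5.4(b).* Draw a uniform $\sigma$, and enumerate each $F\in\sigma\mathcal F$ as a designated sequence $(\mathbf f_1,\dots,\mathbf f_h)$. Draw the labels uniformly subject to $\sum_t\lambda(t,\mathbf f_t)=0$ for every designated sequence.

The constraints involve disjoint sets of entries. So any set of entries that contains no entire designated sequence is independent and uniform. In particular, every other sequence has a uniform sum. The class consists of the sound instances, and their conventions are as stated.

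Strengthen the learner by revealing all of $\lambda(t,\mathbf a)$ whenever it plays $\mathbf a$ at step $t$. Treat its output as one more episode. A learner that solves the class reads an entire designated sequence with probability at least $0.9\cdot\frac34>\frac12$.

Compare this with a run in which all labels are independent, uniform and independent of $\sigma$. In the original run, given $\sigma$ and the past, a newly read entry is uniform unless it completes a designated sequence. The two runs therefore have the same law until the first such entry is requested. In particular, they request one with the same probability.

In the second run, the set of joint actions played is independent of $\sigma$ and has size at most $(T+1)h$. By (2), $(T+1)h/m^*\ge1/2$. ∎

*Proof of Theorem 5.4(c).* **Construction.** Draw independent uniform hashes $\chi(t,\mathbf a)\in\mathbb F_2^b$. Call an assignment $\phi$ *good* if $\sum_t\chi(t,\phi(E_t))=0$. Distinct assignments give distinct sequences, so these events are pairwise independent and have probability $\alpha$. The designated sequences are those of the good assignments.

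Draw a uniform matrix $\Lambda\in\mathbb F_2^{L\times b}$. For each role $\gamma\in\Gamma_i$ and each $a\in A_i$, independently draw vectors $\kappa(t,\gamma,a)\in\mathbb F_2^L$, indexed by the steps $t$ with $\gamma\in E_t$. These vectors are uniform subject to having sum zero. Let $\gamma_{t,i}$ be the role of agent $i$ in $E_t$, and set

$$\lambda(t,\mathbf a)=\Lambda\chi(t,\mathbf a)+\sum_{i=1}^N\kappa(t,\gamma_{t,i},a_i).$$

Condition on $\chi$. For the sequence of an assignment, the $\kappa$ terms cancel. Its label sum is zero if the assignment is good, and otherwise it is uniform because of $\Lambda$. Any other sequence uses two different actions in some role. Its sum includes a nonempty proper part of one zero-sum group of $\kappa$ vectors, so it is uniform. Hence the instance is sound with probability at least $0.9$.

**The covering cost.** By linear programming duality, there are $y_\gamma\ge0$ with $\sum_\gamma y_\gamma=\rho$ and $\sum_{\gamma\in E_t}y_\gamma\le1$ for all $t$. Put $m=(100/\alpha)^{1/\rho}$. Consider the assignments that send each role $\gamma$ to one of the first $\lceil m^{y_\gamma}\rceil$ actions of its agent. There are at least $100/\alpha$ of them, and their joint actions form a menu $W$ with $|W|\le h2^Nm$.

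For any fixed relabeling, Chebyshev's inequality shows that none of the relabeled assignments is good with probability at most $0.01$. By Markov's inequality, $p(W)\ge1/2$ with probability at least $0.98$. Since $\rho\ge1$, this gives $m^*\le200h2^N\alpha^{-1/\rho}$.

Chebyshev's inequality also puts the fraction of good assignments in $[\alpha/2,3\alpha/2]$ with probability at least $0.96$. The class consists of the sound instances with both properties. It has probability at least $0.84$.

**The lower bound.** Reveal $\Lambda$ and $\kappa$ to the learner, and reveal $\chi(t,\mathbf a)$ when it plays $\mathbf a$ at step $t$. Count its output as one more episode. Then at most $T+1$ hashes are read for each $t$.

We use the fractional cover inequality [17, 18]: if each $\phi(E_t)$ is restricted to a set of at most $q$ joint actions, then at most $q^\rho$ assignments satisfy all the restrictions. Thus at most $(T+1)^\rho$ assignments are read entirely.

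When the last unread hash of an assignment is requested, that assignment is good with conditional probability $\alpha$. The probability of reading a good assignment entirely is therefore at most $\alpha(T+1)^\rho$. A learner that solves the class does so with probability at least $0.84\cdot\frac34>\frac12$. Hence

$$T+1\ge(2\alpha)^{-1/\rho}\ge\tfrac12\alpha^{-1/\rho}.\qquad∎$$

*Proof of Theorem 5.5.* Generate $\sigma$ lazily. First draw a uniformly random order of each action set of $D$. Whenever the learner uses a new action name of agent $i$, assign it the next unused action in that agent's order. At the end, do the same for the new names in the range of the output policy, and then for all remaining names. Each new name receives a uniform unused action, so this has the same law as a run on a uniformly relabeled environment.

When the learner succeeds, its policy uses only actions among the first $TH+k$ in each order. The box formed by these actions then contains a $(v,k)$-convention. It is a uniformly relabeled menu of size at most $(TH+k)^N$, and it covers $\mathcal F_{v,k}$ with probability at least $1/2$. This proves the bound on $m^*$.

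For the last claim, take one state, $H=1$ and $n$ actions per agent. Each agent observes the original name of the action it played. The reward is one for a single joint action $\mathbf c$ and zero otherwise. A learner designed for $\mathbf c$ decodes any relabeling in $n$ episodes, by having all agents scan their actions in parallel.

An algorithm that must handle every $\mathbf c$ learns only whether each joint action it tries equals $\mathbf c$. For uniformly random $\mathbf c$, it succeeds in $T'$ episodes with probability at most $(T'+1)/n^N$. It therefore needs $\Omega(n^N)$ episodes on some instance with $|S|=H=B=1$ and $k=N$. ∎
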